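# Model-independent bounds for options on two averages: density of the optimal models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the largest price of an Asian-type option over all martingale models with a given terminal law. For one average with a non-negative weight, the control problem of Cox and Källblad is known to collapse: models which move only at the initial and final dates suffice. We show that no such reduction exists for two averages. Take a non-degenerate, finitely supported terminal law, and any model with this law. We construct a smooth positive weight, and a smooth strictly convex function of the plain and weighted averages, whose optimal model is unique, has continuous paths, and is arbitrarily close to the given model in the Meyer–Zheng sense. For any non-degenerate terminal law of finite variance, the same holds with five fixed polynomial weights and a smooth payoff which need not be convex.

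## 1. Introduction

Following Hobson [5], a large literature asks for the greatest price that a path-dependent option can have in a martingale model which matches the call prices at maturity. These prices fix the law $\mu$ of the terminal value, and one maximises the expected payoff over all martingales with this terminal law. When the problem can be solved explicitly, the main step is usually to identify a small family of models which contains an optimiser.

For a convex function of the time average, Stebegg [9] showed that it is optimal to jump to the terminal value at once. Cox and Källblad [2] removed the convexity assumption. They treat the conditional terminal law as a controlled measure-valued martingale, and characterise the bound by a PDE when $\mu$ is finitely supported. Their method also allows a weight in the average, and it has since been developed into a general theory [3]. Herrmann and Stebegg [4] then showed that, for a non-negative weight, the control problem is equivalent to a static one. Whatever the payoff, it is enough to consider models which are constant between the initial and final dates (see Remark 2.2). It is natural to ask how far this improvement of [2] extends to other functions of averages, at least when the payoff is convex.

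Our main result, Theorem 4.1, shows that it fails as soon as there are two averages. Let $\mu$ be finitely supported and not a point mass, and take any model with terminal law $\mu$. We construct a smooth weight $f>0$ and a smooth, strictly convex $F$ such that the option

$$F\Big(\int_0^1S_t\,dt,\ \int_0^1f(t)S_t\,dt\Big)$$

has exactly one optimal model. This model is a continuous martingale, and it can be taken as close as we wish to the given one. In particular, no model of finite variation attains the bound. It also follows that a class of models gives the correct bound for all options on two averages only if it is dense in the class of all models, even if weights and payoffs are required to be polynomials (Corollary 4.2). By [4], two is the least number of non-negative weights for which this can happen.

The weight $f$ depends on the model being approximated and on the accuracy. In Theorem 4.3 we use instead the fixed weights $1,t,\dots,t^4$, and allow any $\mu$ with finite, positive variance. There the payoff is smooth, but not convex.

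The proofs rest on showing that a suitably perturbed finite binary martingale is determined, up to its last jump, by the *set of values* of its averages. With two averages we also need to prescribe the dates at which it may move, and a quadratic payoff does this through the Itô isometry. We then refine the binary martingale repeatedly and pass to a limit. The directional convex hulls that we use come from the theory of bi-martingales and separate convexity [1, 6], and Lemma 3.6 is classical line geometry. A density theorem of a related kind, for martingale couplings in which the final value determines the initial one, is due to Nutz, Wang and Zhang [8].

## 2. Problem formulation using date and support constraints

Throughout, $\mu$ is a probability measure on $\mathbb R_+$ with mean $m$ and variance $\sigma^2\in(0,\infty)$, and the maturity is $1$. A *model* is the law of a càdlàg martingale $(S_t)_{t\in[0,1]}$ with $S_1\sim\mu$, and $\mathcal M(\mu)$ is the set of models. As in [2], we put $S_{0-}=m$ and allow a jump at time $0$. A model is *continuous* if almost surely it has no jump in $[0,1]$, including at the endpoints. We write $A(f)=\int_0^1f(t)S_t\,dt$.

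**Problem 2.1.** Given weights $f_1,\dots,f_k$ and a payoff $F$, maximise $\mathbb E^P[F(A(f_1),\dots,A(f_k))]$ over $P\in\mathcal M(\mu)$.

**Remark 2.2.** Suppose $k=1$, $f\ge0$ and $\int_0^1 f=1$. By Jensen's inequality, the law of $A(f)$ precedes $\mu$ in the convex order $\le_{cx}$. Strassen's theorem [10] states that two laws in convex order admit a martingale coupling. The same law of $A(f)$ therefore arises in a model which is constant on $[0,1)$. This is the reduction of [4]. It shows that a continuous model is never the unique optimiser in this case.

For the laws $P,Q$ of two processes, put

$$d(P,Q)=\inf\mathbb E\int_0^1|S_t-S'_t|\,dt,$$

where the infimum is over all couplings. This is a pseudo-metric on $\mathcal M(\mu)$, which vanishes exactly when the two models agree on $[0,1)$. All topological terms for models refer to $d$. We also attach to a model $P$ the measure $\kappa_P$ on $[0,1]$ given by

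$$\kappa_P([0,t])=\mathbb E^P[(S_t-m)^2].$$

It has mass $\sigma^2$, and records when the price moves.

**Lemma 2.3.** *The space $\mathcal M(\mu)$ is compact. If $d(P_n,P)\to0$, then $\kappa_{P_n}\to\kappa_P$ weakly. Moreover, along a subsequence, the finite-dimensional distributions converge, with their second moments, at all times in a subset of $[0,1)$ of full Lebesgue measure.*

*Proof.* We use the following results of Meyer and Zheng [7, Theorems 4, 5 and 11]. Consider a sequence of laws of càdlàg martingales on $[0,\infty)$ whose one-dimensional marginals form a uniformly integrable family. Then a subsequence converges weakly, for the topology of local convergence in Lebesgue measure, to the law of a càdlàg martingale. Along a further subsequence, the finite-dimensional distributions converge on a set of times of full measure.

Extend our models by $S_t=S_1$ for $t\ge1$. By Jensen's inequality the variables $S_t^2$ are uniformly integrable over all times and models. Any limit has $S_1\sim\mu$ by right-continuity. Uniform integrability upgrades the convergence to convergence in $d$, and gives convergence of the second moments, hence of $\kappa$. Finally, two $d$-limits of one sequence agree on $[0,1)$, and so have the same $\kappa$. ∎

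We write $u=1-t$, and treat two cases in parallel.

- **Case I.** The law $\mu$ is finitely supported, $\mathbb T=(0,1)$ and $g(t)=(u,\sqrt{4-u^2})$.
- **Case II.** The law $\mu$ is general, $\mathbb T=[0,1]$ and $g(t)=(u,u^2,u^3,u^4,u^5)$.

In both cases let $Y_t=\int_{[0,t]}g\,dS$, with $Y_{0-}=0$.

**Definition 2.4.** For compact sets $C\subset\mathbb T$ and $K$, let $\mathcal M(C,K)$ be the set of $P\in\mathcal M(\mu)$ such that $\kappa_P$ is carried by $C$ and $P(Y_1\in K)=1$.

For a smooth function $h$ with $h(1)=0$, integration by parts gives

$$\int_{[0,1]}h\,dS=-m\,h(0)-A(h').\tag{2.1}$$

We may choose $h=g$ on $C$, and then (2.1) equals $Y_1$ whenever $\kappa_P$ is carried by $C$. Together with Lemma 2.3, this shows that $\mathcal M(C,K)$ is closed. For decreasing sequences of compact sets we have

$$\bigcap_n\mathcal M(C_n,K_n)=\mathcal M\Big(\bigcap_nC_n,\bigcap_nK_n\Big).\tag{2.2}$$

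## 3. Constraints which determine the model

Our aim in this section is to find $C$ and $K$ for which $\mathcal M(C,K)$ consists of a single continuous model.

### 3.1. Reduction to finite trees

**Definition 3.1.** A *tree* $\tau$ is a finite rooted tree in which each vertex is either a leaf or an *inner* vertex with two children, and the root is inner. Each vertex $v$ carries a mass $p_v>0$, a value $s_v$ and a date $t_v\in\mathbb T$. The root has mass $1$ and value $m$. If $v$ has children $a,b$, then

$$p_v=p_a+p_b,\qquad p_vs_v=p_as_a+p_bs_b,\qquad t_v\le t_a\wedge t_b.\tag{3.1}$$

The leaf law $\nu=\sum_{v\text{ leaf}}p_v\delta_{s_v}$ must satisfy $\nu\le_{cx}\mu$. In Case II, every leaf must have date $1$.

A tree defines a martingale $S^\tau$, which we identify with its law. It starts at the root. At an inner vertex $v$ it keeps the value $s_v$ until time $t_v$, and then passes to the child $a$ with probability $p_a/p_v$. It stops on reaching a leaf.

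By Strassen's theorem there are laws $\mu_v$ with means $s_v$ such that $\sum_{v\text{ leaf}}p_v\mu_v=\mu$. Each such choice gives a model, which follows $S^\tau$ and then, at the date of the leaf $v$ that it has reached, makes a last jump to a point with law $\mu_v$. We call these models the *completions* of $\tau$. The last jump has second moment

$$\operatorname{def}(\tau)=\int x^2\,d\mu-\int x^2\,d\nu,$$

so every completion is within $\operatorname{def}(\tau)^{1/2}$ of $S^\tau$. We call $\tau$ *$\eta$-fine* if

$$\operatorname{def}(\tau)+\sum_{v\text{ inner}}\ \sum_{a\text{ child of }v}p_a\,(|s_a-s_v|-\eta)_+^2<\eta^2.\tag{3.2}$$

Set $y_v=0$ at the root, and $y_a=y_v+(s_a-s_v)g(t_v)$ for each child $a$ of $v$. Define

$$K(\tau)=\{y_v+(x-s_v)g(t_v):\ v\text{ a leaf},\ x\in\operatorname{supp}\mu\}.$$

This set is finite in both cases, since $g(1)=0$ in Case II. Let $C(\tau)$ be the set of dates of $\tau$ in Case I, and $[0,1]$ in Case II. Every completion belongs to $\mathcal M(C(\tau),K(\tau))$.

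**Lemma 3.2.** *(a) For each $P\in\mathcal M(\mu)$ there are trees $\tau$ with $d(S^\tau,P)$ and $\operatorname{def}(\tau)$ arbitrarily small.*

*(b) For each tree $\tau$ and $\eta>0$, there is an $\eta$-fine tree $\tau'$ in which siblings have equal dates, and such that*

$$C(\tau')\subset C(\tau),\qquad K(\tau')\subset K(\tau),\qquad d(S^\tau,S^{\tau'})\le\operatorname{def}(\tau)^{1/2}.$$

*Proof.* (a) Take a partition $0<r_1<\dots<r_N<1$ of small mesh, and let $(\mathcal F_t)$ be the filtration of $S$. Choose finite $\sigma$-fields $\mathcal G_1\subset\dots\subset\mathcal G_N$, with $\mathcal G_i\subset\mathcal F_{r_i}$ for $i<N$. We can do this so that $\mathbb E[S_1|\mathcal G_i]$ is close in $L^2$ to $S_{r_i}$ for $i<N$, and to $S_1$ for $i=N$. Starting from the trivial $\sigma$-field, pass to each $\mathcal G_i$ by splitting atoms in two, one at a time, and give these splits the date $r_i$. The values are the conditional means of $S_1$. Give the leaves the date $r_N$ in Case I, and $1$ in Case II.

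(b) We make three changes. First, fix a completion $(\mu_v)$. Replace each leaf $v$ by a binary tree, all of date $t_v$, which reveals the cell of a finite partition containing a sample from $\mu_v$. The values are the conditional means. This makes the defect as small as we wish, and moves $S^\tau$ by at most $\operatorname{def}(\tau)^{1/2}$.

Second, consider a split of $s_v$ into $s_a<s_b$. Take a finite grid in $[s_a,s_b]$ of mesh less than $\eta$ which contains all three values. Replace the split by the nearest-neighbour martingale on this grid, absorbed at the endpoints. If it is not absorbed after $N$ steps, let it split directly into $s_a$ and $s_b$. All these splits have date $t_v$, and at the endpoints we attach copies of the subtrees at $a$ and $b$. Only the direct splits contribute to the sum in (3.2), and their total mass tends to zero as $N\to\infty$. Doing this for every split gives an $\eta$-fine tree.

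Third, work from the leaves to the root. If siblings $a,b$ have $t_a<t_b$, replace $b$ by a vertex with the same mass and value, and with date $t_a$. Below it attach two copies of the subtree at $b$, each with half the mass. This does not affect (3.2).

The last two changes preserve the law of $S^\tau$. None of the three creates a new date, or a new map $x\mapsto y_v+(x-s_v)g(t_v)$ at a leaf. ∎

The next lemma will give continuity of the limit. Put $J(Q)=\mathbb E^Q[\sup_{t\in[0,1]}|\Delta S_t|^2]$.

**Lemma 3.3.** *Let $P$ be a completion of an $\eta$-fine tree whose dates increase strictly along branches. Then $J<40\eta^2$ on a neighbourhood of $P$.*

*Proof.* Let $Q_n\to P$, and pass to a subsequence as in Lemma 2.3. Put $r_0=0-$, and choose times of convergence $r_1<\dots<r_N<1$ such that each $(r_{i-1},r_i]$ contains at most one date, and $(r_N,1)$ contains none.

Let $\phi(x)=(|x|-\eta)_+$. A jump in $(r_{i-1},r_i]$ has size at most $2\eta+2\sup_{t\in(r_{i-1},r_i]}\phi(S_t-S_{r_{i-1}})$. Doob's inequality therefore gives

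$$J(Q_n)\le8\eta^2+32\sum_{i=1}^N\mathbb E^{Q_n}\big[\phi(S_{r_i}-S_{r_{i-1}})^2\big]+\mathbb E^{Q_n}\big[S_1^2-S_{r_N}^2\big].$$

The right side converges to its value under $P$. Under $P$, each jump is either a single edge of the tree or the last jump, and only the last jump can occur at time $1$. By (3.2) the limit is less than $40\eta^2$. Since every sequence $Q_n\to P$ has such a subsequence, the claim follows. ∎

**Definition 3.4.** A tree $\tau$ is *rigid* if its dates increase strictly along branches, and every element of $\mathcal M(C(\tau),K(\tau))$ is a completion of $\tau$.

**Proposition 3.5.** *A tree in which siblings have equal dates can be made rigid by an arbitrarily small change of its masses, values and dates.*

The proof occupies the next two subsections. We begin with a step common to both.

Let $I$ be the interior of the convex hull of $\operatorname{supp}\mu$. Replace every $s_v$ by $m+(1-\delta)(s_v-m)$, with $\delta>0$ small. The new leaf law $\nu$ is supported in $I$, and for $k\in I$,

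$$\int(x-k)_+\,d\nu\le(1-\delta)\int(x-k)_+\,d\mu+\delta(m-k)_+<\int(x-k)_+\,d\mu.$$

Take a compact subinterval of $I$ containing $\operatorname{supp}\nu$ in its interior. On this interval the gap is bounded away from zero, and off it the left side equals $(m-k)_+$. Hence $\nu\le_{cx}\mu$ survives all sufficiently small further changes which respect (3.1) and fix the root.

We now perturb the leaf values, keeping their mean, so that siblings always have different values. This excludes only finitely many hyperplanes. From here on, each inner value lies strictly between those of its children, and the masses are continuous functions of the values.

### 3.2. Rigid trees for two averages

We work in Case I, with the martingale $X=(S,Y)$ in $\mathbb R^3$. At time $t$ it moves parallel to $\gamma(t)=(1,g(t))$. A line, or a non-degenerate segment, has *date $t$* if it is parallel to $\gamma(t)$.

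For a point $(s,y^{(1)},y^{(2)})$, introduce the linear coordinates

$$(x_0,x_1,x_2)=(2s+y^{(2)},\ y^{(1)},\ 2s-y^{(2)}).$$

In these coordinates $\gamma(t)$ is a positive multiple of $(1,w,w^2)$, where

$$w=w(t)=\frac{u}{2+\sqrt{4-u^2}}\in(0,1)$$

is strictly monotone in $t$. Hence any three vectors $\gamma(t)$ with distinct dates are linearly independent. Also, any two vectors $g(t)$ with distinct dates are independent. We write $w_a=w(t_a)$, $w'=w(t')$, and so on.

**Lemma 3.6.** *Let $\ell_a,\ell_b$ be disjoint lines of distinct dates $t_a,t_b$. For each $t\ne t_a,t_b$ there is exactly one line $\ell(t)$ of date $t$ which meets both. It depends continuously on $(t,\ell_a,\ell_b)$, and the lines $\ell(t)$ are pairwise disjoint.*

*Suppose a line $\ell'\ne\ell_a,\ell_b$ of date $t'$ meets $\ell(t)$ for two values of $t\ne t'$. Then $t'\ne t_a,t_b$. For either value of $t$, the points $z_a,z_b,z'$ at which $\ell(t)$ meets $\ell_a,\ell_b,\ell'$ satisfy*

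$$z'-z_b=\frac{(w'-w_b)(w_a-w)}{(w_a-w_b)(w'-w)}\,(z_a-z_b).\tag{3.3}$$

*Proof.* A line of date $t$ has equations $x_1-wx_0=\alpha$ and $x_2-wx_1=\beta$. Represent it by $e=(1,w,\alpha,\beta)\in\mathbb R^4$. Two lines of different dates meet if and only if

$$\omega(e,e'):=\beta-\beta'+w\alpha'-w'\alpha=0,$$

and at their common point

$$(w'-w)x_0=\alpha-\alpha'.\tag{3.4}$$

Here $\omega$ is the restriction of a non-degenerate alternating form on $\mathbb R^4$. The equations $\omega(e,e_a)=\omega(e,e_b)=0$ are linear in $(\alpha,\beta)$, with determinant $\pm(w_a-w_b)$. This gives existence, uniqueness and continuity.

Let $e,\tilde e$ represent two of the lines $\ell(t)$. Their $\omega$-orthogonal complement is two-dimensional, so it is spanned by $e_a,e_b$. If the two lines met, then $e,\tilde e$ would also span this complement. That would force $\omega(e_a,e_b)=0$, although $\ell_a,\ell_b$ are disjoint.

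If $\ell'$ meets both lines, then $e'$ lies in the complement, so $e'=\theta e_a+(1-\theta)e_b$ with $\theta=(w'-w_b)/(w_a-w_b)$. Since $\ell'\ne\ell_a,\ell_b$, we have $\theta\ne0,1$, and hence $t'\ne t_a,t_b$. By (3.4),

$$(w'-w)\,x_0(z')=\theta(w_a-w)\,x_0(z_a)+(1-\theta)(w_b-w)\,x_0(z_b).$$

Subtract $(w'-w)x_0(z_b)$ from both sides. As $x_0$ is an affine coordinate on $\ell(t)$, we obtain (3.3). ∎

*Proof of Proposition 3.5 in Case I.* Let $\mathbb X=\operatorname{supp}\mu$, and let $D$ be its diameter.

*Step 1: preparing the dates.* Move the dates slightly, keeping siblings together, so that the root and the different sibling pairs have distinct dates which increase along branches. Then, for each $v$ with children $a,b$, and each vertex $c\ne a,b$,

$$|w_c-w_b|\,|w_a-w_v|\,|s_a-s_b|>D\,|w_a-w_b|,\tag{3.5}$$

because the right side is zero. Now separate the dates of siblings by so little that (3.5) persists and all dates are distinct. Number the vertices $1,\dots,n$ so that $t_1>\dots>t_n$. Children then precede their parents, and $n$ is the root.

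Put $z_j=(s_j,y_j)$ and $\ell_j=z_j+\mathbb R\gamma(t_j)$. The lines of two siblings are disjoint, since they are joined by a segment of a third date.

We parametrise nearby trees as follows. For each leaf, choose a nearby line with a nearby date. For each inner vertex, choose a nearby date, and take the line of that date which meets the lines of its children. Let $z_j$ be the point where $\ell_j$ meets the line of its parent, and let $z_n$ be the point of $\ell_n$ with $s=m$. After a translation in $y$ which takes $z_n$ to $(m,0)$, these are the points and lines of a new tree. The translation affects nothing below, and we suppress it.

By Lemma 3.6, the new tree depends continuously on the choices. Confine each choice to a small open neighbourhood of its present value, so that every combination of choices gives a tree which satisfies (3.5) and has its dates in the same strict order.

*Step 2: choosing the lines.* If $j$ is a leaf, write $\ell_j=\{(s,\zeta+sg(t_j)):s\in\mathbb R\}$ and put

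$$Z_j=\mathbb X\times\{\zeta+xg(t_j):x\in\mathbb X\}.$$

For inner $j$ put $Z_j=\emptyset$. Thus $\bigcup_jZ_j=\mathbb X\times K(\tau)$.

For $E\subset\mathbb R^3$, let $\operatorname{co}_t(E)$ be the union, over all lines $\ell$ of date $t$, of the convex hulls of $E\cap\ell$. Define

$$H_0=\emptyset,\qquad H_j=\operatorname{co}_{t_j}(H_{j-1}\cup Z_j).$$

These sets increase, and they lie in the slab $\operatorname{conv}(\mathbb X)\times\mathbb R^2$. The set $H_j$ depends only on the choices for the vertices $1,\dots,j$. We make the choices in this order, so that the following hold.

1. Only finitely many lines of date $t_j$ contain two points of $H_{j-1}\cup Z_j$. Hence $H_j$ arises from $H_{j-1}$ by adding finitely many points, and one segment on each of these lines. The points and segments added up to step $j$ are the *pieces* of $H_j$.
2. If $j$ is a leaf, then $\ell_j$ misses $H_{j-1}$. Moreover, for $i<j$, a line of date $t_i$ through a point of $Z_j$ misses $H_{j-1}$ and contains no other point of $Z_j$.
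3. If $j$ has children $a,b$, then every piece of $H_{j-1}$ which meets $\ell_j$ is a segment contained in $\ell_a$ or $\ell_b$.

For (1), project along $\gamma(t_j)$. The projection is injective on each line carrying a segment piece of $H_{j-1}$. Two such lines of different dates have non-parallel images. Two distinct lines of the same date have disjoint images unless $\gamma(t_j)$ is parallel to their plane, and this happens for at most one permitted $t_j$. So (1) holds for all but finitely many $t_j$, whatever the finite set $Z_j$.

For (2), fix such a $t_j$ and consider $\zeta$. Label the lines of a given date by their intercepts in the plane $s=0$. Those which meet $H_{j-1}$ form a null set. The intercepts of the finitely many lines in (2) have the form $\zeta+\text{const}$, so for almost every $\zeta$ they all miss $H_{j-1}$. Next, two points of $Z_j$ differ by a vector $(\lambda,\lambda'g(t_j))$. If this is parallel to $\gamma(t_i)$, then $\lambda'g(t_j)=\lambda g(t_i)$, so $\lambda=\lambda'=0$.

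For (3), the candidates for $\ell_j$ are the lines $\ell(t)$ of Lemma 3.6. They are disjoint, so each point excludes at most one $t$. Consider a segment piece contained in neither $\ell_a$ nor $\ell_b$. It has date $t_c$ for some $c<j$. If it met two candidates, Lemma 3.6 would give $c\ne a,b$. By (3.3), (3.5) and $|w_c-w|<1$, the $s$-coordinate of the meeting point would then differ from $s_b$ by more than $D$. This is impossible within the slab. Each such piece therefore excludes at most one $t$, and (1) and (3) hold for all but finitely many $t_j$.

*Step 3: the tree is rigid.* Put $G_j=H_j\cup Z_{j+1}\cup\dots\cup Z_n$. We claim:

$(*)$ A line of date $t_j$ which meets some $Z_k$ with $k>j$ contains only one point of $G_{j-1}$, and misses $H_{j-1}\cup Z_j$.

To see this, take the largest such $k$ and apply (2) to it, noting that $H_{k-1}\supset H_{j-1}\cup Z_j\cup\dots\cup Z_{k-1}$. It follows from $(*)$ that $\operatorname{co}_{t_j}(G_{j-1})=G_j$.

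Let $P\in\mathcal M(C(\tau),K(\tau))$. Then $X$ moves only at the dates $t_j$, and $X_{t_1}=X_1\in G_0$. The jump at $t_j$ is parallel to $\gamma(t_j)$ and has conditional mean zero. So $X_{t_j}\in G_{j-1}$ a.s. implies $X_{t_j-}\in G_j$ a.s. By induction,

$$X_{t_j}\in G_{j-1}\quad\text{a.s., for every }j.$$

Another induction, from the leaves, shows that $z_j\in H_j$ for every $j$. Thus $\ell_j$ meets $H_{j-1}\cup Z_j$, and $(*)$ gives

$$\ell_j\cap G_{j-1}=\ell_j\cap(H_{j-1}\cup Z_j).$$

We now follow $X$ forwards in time. Suppose $X_{t_j-}=z_j$, as is the case for the root. If $j$ is a leaf, then $X_{t_j}\in Z_j$ by (2), and by $(*)$ the process cannot move again.

If $j$ has children $a,b$, then $X_{t_j}\in\{z_a,z_b\}$ by (3), and the martingale property fixes the two probabilities. Suppose that $X$ goes to $z_a$, and leaves it at a date $t_i$ with $a<i<j$. The line of date $t_i$ through $z_a$ then contains $z_a$ and another point of $G_{i-1}$. By $(*)$, both belong to $H_{i-1}\cup Z_i$. So $z_a$ lies on a segment piece of $H_{j-1}$ of date $t_i$. This piece is not contained in $\ell_a$, since $t_i\ne t_a$. Nor is it contained in $\ell_b$, since $z_a\notin\ell_b$. This contradicts (3).

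Hence $X$ stays at $z_a$ until time $t_a$, and similarly for $b$. It follows that $P$ is a completion. ∎

### 3.3. Rigid trees for five averages

In Case II a competing model may move at any time, but the higher dimension makes the geometry simpler. Now put $\gamma(t)=(1,u,\dots,u^4)$, so that $g=u\gamma$. Any five of these vectors with distinct dates are independent. For a polynomial $q$ of degree at most four, let $L_q$ be the linear functional with $L_q\gamma(t)=q(u)$.

For an inner vertex $v$ with children $a,b$, let $I_v=[y_a,y_b]$, and put $\Gamma=\bigcup_vI_v$. If the child $a$ is also inner, then $I_v$ and $I_a$ share the point $y_a$, which we call their *junction*.

**Lemma 3.7.** *After an arbitrarily small change, the inner dates are distinct, lie in $(0,1)$ and increase along branches, and the following hold.*

1. *Two different segments $I_v,I_{v'}$ meet only if $v,v'$ are adjacent, and then only at their junction.*
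2. *If two distinct points of $\Gamma$ differ by a multiple of $\gamma(t)$, with $t\in[0,1]$, then both lie in some $I_v$ with $t_v=t$.*

*Proof.* The requirements in the first sentence hold on a non-empty open set of dates in any neighbourhood of the given ones. Suppose that $y\in I_v$, $y'\in I_{v'}$ and $y'-y=\lambda\gamma(t)$. The case $v=v'$ is clear. Otherwise, let $v=v_0,v_1,\dots,v_{k+1}=v'$ be the path between them in the tree, and put $u_i=1-t_{v_i}$. Travelling through the junctions gives

$$\lambda\gamma(t)=\sum_{i=0}^{k+1}\lambda_i\gamma(t_{v_i}).\tag{3.6}$$

For $1\le i\le k$ we have $\lambda_i=u_i\delta_i$, where $\delta_i\ne0$ is a difference between two of the values of $v_i$ and its children.

Apply $L_q$ to (3.6), with $q(x)=x^j(x-u_0)(x-u_{k+1})$ for $j=0,1,2$. Writing $b_i=\delta_iu_i(u_i-u_0)(u_i-u_{k+1})$, we find that $M_j:=\sum_{i=1}^kb_iu_i^j$ satisfies $M_j=M_0u^j$. Therefore

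$$0=M_0M_2-M_1^2=\sum_{1\le i<l\le k}b_ib_l(u_i-u_l)^2.$$

If $k\ge2$, the right side is a non-zero polynomial in the dates, as one sees by setting $u_3=\dots=u_k=0$. Choose the dates off the zero sets of these finitely many polynomials.

Then $k\le1$, so (3.6) involves at most four directions, and we may use their independence. If $k=1$, then $\lambda_1\ne0$ forces $\lambda\ne0$, $t=t_{v_1}$ and $\lambda_0=\lambda_2=0$, so $y,y'\in I_{v_1}$. If $k=0$ and $\lambda=0$, both points are the junction. If $k=0$ and $\lambda\ne0$, then $t$ is one of the two dates and the coefficient of the other vanishes, so both points lie in the segment of date $t$. ∎

*Proof of Proposition 3.5 in Case II.* Choose the dates as in Lemma 3.7. A line parallel to some $\gamma(t)$ then meets $\Gamma$ in the empty set, in a point, or in one segment $I_v$. In particular, it meets at most four of the segments, and these have connected union.

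Let $P\in\mathcal M([0,1],K(\tau))$. Since $Y_1\in K(\tau)\subset\Gamma$, the martingale $Y$ is bounded. It satisfies $dY=\gamma\,dY^{(1)}$, where $Y^{(1)}$ is its first coordinate. We claim:

$(**)$ If $r\in(0,1]$ and $Y_r\in\Gamma$ a.s., then $Y_{r-}\in\Gamma$ a.s., and $\kappa_P((r',r))=0$ for some $r'<r$.

The jump at $r$ is parallel to $\gamma(r)$ and has conditional mean zero, and lines in this direction meet $\Gamma$ in convex sets. This gives the first assertion.

For the second, let $\pi$ be the orthogonal projection along $\gamma(r)$. By compactness, there is $\rho>0$ such that any of the sets $\pi(I_v)$ which all meet one closed ball of radius $\rho$ have a common point. Since $\pi\gamma(r)=0$, integration by parts gives

$$\pi(Y_{r-}-Y_{r'})=-\pi\gamma(r')\,Y^{(1)}_{r'}-\int_{r'}^r\pi\gamma'(t)\,Y^{(1)}_t\,dt.$$

This is bounded by a deterministic constant times $r-r'$. Choose $r'$ so that the bound is at most $\rho$, and so that $(r',r)$ contains no date.

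Let $V$ be the set of inner vertices $v$ for which $\pi(I_v)$ is within $\rho$ of $\pi Y_{r'}$. Then $V$ is $\mathcal F_{r'}$-measurable, and $Y_{r-}\in\bigcup_{v\in V}I_v$. By the choice of $\rho$, one line parallel to $\gamma(r)$ meets all these segments. So $|V|\le4$, and their union is connected.

Put $q(x)=\prod_{v\in V}(x-1+t_v)$. Then $L_q$ is constant on this union, so $L_qY_{r-}$ is $\mathcal F_{r'}$-measurable. By the martingale property it equals $L_qY_{r'}$, and hence

$$\mathbb E\int_{(r',r)}q(u)^2u^2\,d[S]_t=0.$$

The integrand is strictly positive, which proves $(**)$.

Let $r$ be the infimum of the times from which onwards $Y_t\in\Gamma$ a.s. By right-continuity $Y_r\in\Gamma$ a.s., and $(**)$ shows that $r=0$. So $(**)$ applies at every time in $(0,1]$. Each positive point of $\operatorname{supp}\kappa_P$ is therefore the right endpoint of a gap, and the support is countable.

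By Lemma 3.7(2), a jump at a fixed time $t<1$ can occur only if $t=t_v$ for an inner vertex $v$, and then only within $I_v$. This includes $t=0$, since $Y_{0-}=0\in\Gamma$. Thus $\kappa_P$ is carried by the dates of the tree.

Finally we use Lemma 3.7(1). For an inner vertex $v$, the point $y_v$ lies only on $I_v$ and on the segment of its parent, if it has one. Having arrived there, $Y$ must wait until $t_v$. For a leaf $v$, the point $y_v$ lies only on the segment of its parent, so $Y$ stays there.

If $v$ has children $a,b$, then a point of $I_v$ other than $y_a,y_b$ lies neither in $K(\tau)$ nor on a segment of later date. So at time $t_v$ the process must pass from $y_v$ to $y_a$ or $y_b$, with the probabilities fixed by the martingale property. Since $g\ne0$ on $[0,1)$, the price follows $S^\tau$ on this interval, and $P$ is a completion. ∎

### 3.4. Passage to the limit

**Proposition 3.8.** *In either case, let $P_0\in\mathcal M(\mu)$ and $\varepsilon>0$. There are compact sets $C\subset\mathbb T$ and $K$, with $C=[0,1]$ in Case II, such that $\mathcal M(C,K)$ consists of a single model $P^*$. This model is continuous, and $d(P^*,P_0)<\varepsilon$.*

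*Proof.* For a fixed graph, $S^\tau$, $C(\tau)$ and $K(\tau)$ depend continuously on the masses, values and dates, and (3.2) is an open condition. Put $\eta_n=2^{-n}\varepsilon$. Lemma 3.2 and Proposition 3.5 give a rigid $\eta_1$-fine tree $\tau_1$ with $d(S^{\tau_1},P_0)<\varepsilon/2$.

Suppose that $\tau_n$ is rigid and $\eta_n$-fine. Let $O_n$ be the interior of

$$\{Q\in\mathcal M(\mu):\ d(Q,S^{\tau_n})<\eta_n,\ J(Q)<40\eta_n^2\}.$$

By rigidity and Lemma 3.3, $\mathcal M(C(\tau_n),K(\tau_n))\subset O_n$. By (2.2) and compactness, all sufficiently small compact neighbourhoods $C_n$ of $C(\tau_n)$ in $\mathbb T$, and $K_n$ of $K(\tau_n)$, satisfy

$$\emptyset\ne\mathcal M(C_n,K_n)\subset O_n.$$

Fix such neighbourhoods. Lemma 3.2(b) and Proposition 3.5 give a rigid $\eta_{n+1}$-fine tree $\tau_{n+1}$ with $C(\tau_{n+1})$ and $K(\tau_{n+1})$ in their interiors. We can therefore continue with $C_{n+1}\subset C_n$ and $K_{n+1}\subset K_n$.

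Let $C=\bigcap_nC_n$ and $K=\bigcap_nK_n$. By (2.2) and compactness, $\mathcal M(C,K)$ is non-empty and lies in every $O_n$. Its elements have $J=0$, so they are continuous. Any two are at distance zero, so by continuity they coincide. Membership of $O_1$ gives $d(P^*,P_0)<\varepsilon$. ∎

## 4. Options with a unique optimal model

Every closed set is the zero set of a smooth non-negative function. Hence, for each compact set $E$, there is a smooth $\psi_E$ with values in $[0,1]$ which equals $1$ exactly on $E$. We may take it to have compact support in any given neighbourhood of $E$.

### 4.1. Convex payoffs of two averages

**Theorem 4.1.** *Suppose that $\mu$ is finitely supported and is not a point mass. Let $P_0\in\mathcal M(\mu)$ and $\varepsilon>0$. Then there are a $C^\infty$ weight $f:[0,1]\to(0,\infty)$ and a strictly convex $C^\infty$ function $F:\mathbb R^2\to\mathbb R_+$ such that*

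$$P\mapsto\mathbb E^P\Big[F\Big(\int_0^1S_t\,dt,\ \int_0^1f(t)S_t\,dt\Big)\Big]$$

*has exactly one maximiser $P^*$ in $\mathcal M(\mu)$. The model $P^*$ is continuous, and $d(P^*,P_0)<\varepsilon$.*

*Proof.* Take $C$, $K$ and $P^*$ from Proposition 3.8 in Case I, and choose $\psi_C$ with support in $(0,1)$. Put

$$h(t)=(h_1(t),h_2(t))=\big(u,\ \psi_C(t)\sqrt{4-u^2}\big),\qquad W=\int_{[0,1]}h\,dS.$$

We have $|h(t)|^2\le4$, with equality exactly on $C$. For every model $P$, the Itô isometry gives

$$\mathbb E^P|W|^2=\int|h|^2\,d\kappa_P\le4\sigma^2.$$

Equality holds if and only if $\kappa_P$ is carried by $C$, and in that case $W=Y_1$.

Choose $c>0$ so small that $\Phi(z)=|z|^2+c\,\psi_K(z)$ has positive definite Hessian everywhere, and that $f=1-c\,h_2'$ is positive. Then

$$\mathbb E^P[\Phi(W)]\le4\sigma^2+c,$$

with equality if and only if $P\in\mathcal M(C,K)=\{P^*\}$. Since $h(1)=0$, formula (2.1) gives

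$$W=\Big(A(1)-m,\ \frac{A(f)-A(1)}{c}-m\,h_2(0)\Big).$$

This is an invertible affine function of $(A(1),A(f))$. Let $F$ be $\Phi$ composed with this function. ∎

The payoff just constructed is special, but its effect on prices is stable under perturbation. This yields a lower bound on the size of any sufficient class of models.

**Corollary 4.2.** *Let $\mu$ be as in Theorem 4.1, and suppose that $\mathcal N\subset\mathcal M(\mu)$ is not dense. Then there are a polynomial weight $f>0$ and a polynomial $F$, convex on a square containing all possible values of $(A(1),A(f))$, such that*

$$\sup_{P\in\mathcal N}\mathbb E^P[F(A(1),A(f))]<\max_{P\in\mathcal M(\mu)}\mathbb E^P[F(A(1),A(f))].$$

*For each $n$, this applies to the class of piecewise constant models with at most $n$ jumps, at arbitrary random times.*

*Proof.* Apply Theorem 4.1 to a ball disjoint from $\overline{\mathcal N}$. The expected payoff is continuous in $P$, and $\overline{\mathcal N}$ is compact, so the strict inequality holds for the smooth pair $(f,F)$. Approximate $f$ uniformly by a polynomial, and $F$ by a polynomial in the $C^2$ norm on a large square. Since $S$ is bounded, this changes the expected payoff by a uniformly small amount. It also preserves positivity of the weight and convexity on the square.

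For the last assertion, note that the step functions with at most $n$ jumps and values in a compact interval form a compact subset of $L^1[0,1]$. The models carried by this set form a closed class. This class contains no continuous model, so it is not dense. ∎

Conversely, for such $\mu$, a dense class gives the correct supremum for all continuous weights and payoffs. Density is therefore the exact condition.

### 4.2. Fixed weights and general terminal laws

**Theorem 4.3.** *Suppose that $\mu$ has finite, positive variance. Let $P_0\in\mathcal M(\mu)$ and $\varepsilon>0$. Then there is a compactly supported $C^\infty$ function $F:\mathbb R^5\to[0,1]$ such that*

$$P\mapsto\mathbb E^P\Big[F\Big(\int_0^1S_t\,dt,\ \int_0^1tS_t\,dt,\ \dots,\ \int_0^1t^4S_t\,dt\Big)\Big]$$

*has exactly one maximiser $P^*$ in $\mathcal M(\mu)$. The model $P^*$ is continuous, and $d(P^*,P_0)<\varepsilon$.*

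*Proof.* Take $K$ and $P^*$ from Proposition 3.8 in Case II. The components of $g'$ form a basis of the polynomials of degree at most four. By (2.1), $Y_1$ is therefore an invertible affine function of the five averages. Choose $F$ so that the payoff is $\psi_K(Y_1)$. Its expectation is at most $1$, with equality exactly on $\mathcal M([0,1],K)=\{P^*\}$. ∎

For example, $P_0$ may be a Black–Scholes model. The call prices at maturity and the price of one further smooth option can then single out a continuous model arbitrarily close to it.

## 5. Conclusions and Further Work

For one average with a non-negative weight, the problem of [2] needs only models with two jump dates. We have shown that for two averages and a finitely supported marginal it needs a dense class of models, even for convex payoffs, and that the only optimiser may be continuous. Several questions are not answered here.

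- Does Theorem 4.1 hold when $\mu$ has a density? Our proof uses the finiteness of $\operatorname{supp}\mu\times K(\tau)$.
- What is the least number of fixed non-negative weights for which the conclusion of Theorem 4.3 holds? By Remark 2.2 and Theorem 4.3, it lies between two and five.
- Can a continuous model be the unique optimiser for a single weight which changes sign? Such weights are allowed in [2], but Remark 2.2 does not cover them.

## References

1. R. J. Aumann and S. Hart. Bi-convexity and bi-martingales. *Israel J. Math.* 54 (1986), 159–180.
2. A. M. G. Cox and S. Källblad. Model-independent bounds for Asian options: a dynamic programming approach. *SIAM J. Control Optim.* 55 (2017), 3409–3436.
3. A. M. G. Cox, S. Källblad, M. Larsson and S. Svaluto-Ferro. Controlled measure-valued martingales: a viscosity solution approach. arXiv:2109.00064.
4. S. Herrmann and F. Stebegg. Robust pricing and hedging around the globe. *Ann. Appl. Probab.* 29 (2019), 3348–3386.
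5. D. G. Hobson. Robust hedging of the lookback option. *Finance Stoch.* 2 (1998), 329–347.
6. J. Matoušek and P. Plecháč. On functional separately convex hulls. *Discrete Comput. Geom.* 19 (1998), 105–130.
7. P.-A. Meyer and W. A. Zheng. Tightness criteria for laws of semimartingales. *Ann. Inst. H. Poincaré Probab. Statist.* 20 (1984), 353–372.
8. M. Nutz, R. Wang and Z. Zhang. Martingale transports and Monge maps. arXiv:2209.14432.
9. F. Stebegg. Model-independent pricing of Asian options via optimal martingale transport. arXiv:1412.1429.
10. V. Strassen. The existence of probability measures with given marginals. *Ann. Math. Statist.* 36 (1965), 423–439.
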